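# The Complexity of Grammar-Aligned Decoding for Almost Every Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar-aligned decoding (GAD) asks for a sample from a language model conditioned on a context-free grammar. Known samplers can take exponential time, while known hardness proofs for sampling use models built for the purpose. In this paper we determine the cost of GAD when the model is a fixed softmax transformer and the grammar is the input. For strings of length $n$ and head dimension $d$, we sample in time $\exp(O(\log^{d+1}n))$ times a polynomial in the grammar size, however unlikely the grammar is. The samples are exact for unambiguous grammars. The sampler does not need the weights: after polylogarithmically many calls to the model, it scores $1+o(1)$ strings per sample. Our main result is that the exponent $d+1$ is optimal for *almost every* choice of weights. Under the non-uniform Exponential Time Hypothesis, it cannot be lowered even if a KL divergence of $n^{0.99}$ is allowed. The same lower bound holds unconditionally for the size of any hidden Markov model that approximates the transformer on all strings.

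## 1 Introduction

Language models are often required to produce output in a formal language. Park et al. [1] showed that the usual way of enforcing this, masking invalid tokens, changes the relative probabilities of the valid outputs. They defined *grammar-aligned decoding* (GAD) as sampling from the model conditioned on the grammar. Their algorithm, ASAp, converges to this distribution, but it has no rate, and they name slow convergence as its main limitation. Later samplers [2–6] do better in practice, or when the grammar is likely, or when a good estimate of future grammaticality is supplied.

How fast can a sampler be without such help? Park et al. argue that dynamic programming over the grammar fails because the network couples all the tokens. Formal hardness results support this view [7, 8], but they build the hard problem into the model. In applications the model is a transformer chosen in advance, and it is the grammar that changes.

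This paper answers the question in that setting. **For almost every transformer with head dimension $d$, the complexity of GAD on strings of length $n$ is $\exp((\log n)^{d+1+o(1)})$.** The lower bound assumes the non-uniform Exponential Time Hypothesis (ETH) and needs at least two layers and a modest width and vocabulary. Beyond that, the exponent does not depend on the depth, the width, or the number of heads.

The upper bound holds for all weights (Theorem 1). It can be achieved from next-token probabilities alone, with essentially one pass of the model per sample (Theorem 2). The obstacle to alignment is therefore computation rather than access to the model.

The lower bound is our main contribution. The reduction may not choose the weights, so it has to find a hard problem inside a network that it is given. We prove that the log-likelihood of almost every transformer can check an arbitrary network of equality constraints on $(\log n)^{d+1-o(1)}$ bits (Theorem 3). A regular grammar can then encode 3SAT (Theorem 4). This also limits the trade-off between efficiency and accuracy sought in [1]. A KL divergence of $\varepsilon n$ is achievable in polynomial time for each fixed $\varepsilon>0$, but $n^{1-\zeta}$, for any fixed $\zeta>0$, requires the same exponent as exact sampling.

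## 2 Grammar-Aligned Decoding for a Fixed Transformer

**Transformers.** An *architecture* fixes a vocabulary $\Sigma$, a width $m$, a number of layers $L$, a number of heads, a head dimension $d\ge1$, and an orthogonal $d\times d$ matrix $R$. The matrix $R$ gives rotary position encoding, and $R=I$ gives none. Normalization is
$$\mathrm{Norm}(h)=\nu(h\cdot h)\,h,\qquad \nu(r)=(\varepsilon_0+r/m)^{-1/2},\qquad \varepsilon_0>0.$$

Position $0$ holds a start symbol. Initially $h_t\in\mathbb R^m$ is the embedding of the token at position $t$. In each layer, each head computes
$$q_t=R^tW_Q\mathrm{Norm}(h_t),\quad k_t=R^tW_K\mathrm{Norm}(h_t),\quad v_t=W_V\mathrm{Norm}(h_t),$$
$$o_t=\frac{\sum_{s\le t}e^{q_t\cdot k_s}v_s}{\sum_{s\le t}e^{q_t\cdot k_s}}.\tag{1}$$
These vectors lie in $\mathbb R^d$. The layer forms $h'_t=h_t+\sum_{\text{heads}}W_Oo_t$ and outputs $h'_t+F(\mathrm{Norm}(h'_t))$. The feed-forward network $F$ may be gated. It has a real-analytic activation, such as SiLU or GELU, and it vanishes when its weights are zero. After the last layer,
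$$P_\theta(\cdot\mid w_{1:t})=\mathrm{softmax}(U\,\mathrm{Norm}(h_t)).$$
Here $\theta\in\mathbb R^p$ lists all embeddings and weights, with scale factors absorbed into the matrices. We omit $\theta$ when it is clear.

We take $\theta\in K=[-B,B]^p$ for an arbitrary $B\ge1$. Constants $C,c>0$, and those hidden in $O(\cdot)$, may depend on the architecture and $B$, but never on lengths or strings. Attention outputs are convex combinations of values. By induction on layers, all hidden vectors are therefore bounded, the denominator in (1) is $\Theta(t+1)$, and $P(a\mid u)\ge c$.

For algorithms we assume that $R$, $\varepsilon_0$, the activation, and any numbers supplied by the model can be evaluated in time polynomial in the number of bits requested.

**Grammar-Aligned Decoding.** As in [1, §2], we fix the length $n\ge2$. Given a context-free grammar $\mathcal G$ for which $\mathcal L_n=\mathcal L(\mathcal G)\cap\Sigma^n$ is nonempty, the target is
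$$Q(w)=\frac{P(w)\,\mathbf 1[w\in\mathcal L_n]}{P(\mathcal L_n)}.$$
A prompt is treated as a prefix forced by the grammar and counts toward $n$.

**Limitations of Prefix Tries.** The *expected future grammaticality* of a prefix is the probability that $P$ completes it to a sentence. ASAp weights each next token by an estimate of this quantity. An unvisited valid prefix has estimate $1$, an invalid prefix has estimate $0$, and a visited prefix averages the estimates of its children under $P$. This can be slow on the simplest transformer.

**Example 1.** Let all weights be zero and $\Sigma=\{0,1\}$, so that $P$ is uniform. Put $X=\Sigma^k0^k$ and take the language $(0\Sigma^{2k}\cup 1X)X$. Under $Q$ the first token is $1$ with probability below $2^{-k}$. Each sample visits at most one of the $2^k$ prefixes in $1\Sigma^k$, so after $j$ samples the estimate for the prefix $1$ is at least $1-j2^{-k}$. Each of the first $2^{k-1}$ samples of ASAp thus begins with $1$ with probability at least $1/3$. Rejection sampling also needs at least $2^k$ draws on average.

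## 3 Moment-Automaton Sampling (MAS)

**Overview of the Algorithm.** A trie treats all prefixes as different, but a transformer sees its past only through the sums in (1). Expanding the exponential in a Taylor series [10] turns these into running sums of moments of the keys, as in linear attention [11]. We merge prefixes whose rounded moments agree. The resulting error grows with the number of layers but not with the number of tokens, so we obtain a finite automaton that is accurate on *every* prefix. This matters because the grammar may force very unlikely prefixes. We intersect the automaton with the grammar and remove the remaining error by rejection.

**Algorithm Formalization.** We first construct the automaton.

**Lemma 1.** *For $0<\varepsilon\le1/2$, one can build in time $(n/\varepsilon)^{O(\log^d(1/\varepsilon))}$ a deterministic automaton and an integer $Z=O(1/\varepsilon)$ with the following property. The state reached on any $u$ with $|u|\le n$ stores $|u|$ and positive integers $\pi(a\mid u)$, $a\in\Sigma$, such that*
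$$\left|\log\frac{\pi(a\mid u)}Z-\log P(a\mid u)\right|\le\varepsilon .$$

*Proof.* Let $\eta$ be a small constant times $\varepsilon$. For bounded $q,k\in\mathbb R^d$ and some $D=O(\log(1/\eta))$,
$$\Big|e^{q\cdot k}-\sum_{|\alpha|\le D}q^\alpha k^\alpha/\alpha!\Big|\le\eta .$$
The sum has $O(D^d)$ terms, and $|q^\alpha|\le C^D$. Hence we may round each vector $k^\alpha(v,1)/\alpha!$ to a grid of mesh $\eta^{O(1)}$ and still recover $e^{q\cdot k}(v,1)$ within $O(\eta)$.

For each layer, head and $\alpha$, the state holds the sum of these rounded vectors over the positions read so far. On a new token, the automaton processes the layers in order. In each layer it computes $q,k,v$ from its current approximate hidden vector and updates the sums. It then combines the sums with the coefficients $q^\alpha$ to get the numerator and denominator of (1). All other arithmetic is deterministic, with precision $\eta^{O(1)}$.

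Suppose that the inputs to a layer have error at most $\Delta$ at every position, with $\Delta$ small. Each of the $t+1$ terms in the numerator and denominator then has error $O(\Delta+\eta)$. The true denominator is at least $c(t+1)$, and the other operations are Lipschitz on bounded sets. So the outputs have error $O(\Delta+\eta)$ at every position. After $L$ layers the error is $O(\eta)$. Since $P(a\mid u)\ge c$, rounding the computed probabilities to multiples of $1/Z$ gives $\pi$.

A state consists of $O(D^d)$ numbers, each with $(n/\eta)^{O(1)}$ possible values. We build the automaton by exploring the reachable states. ∎

Put $\pi(w)=\prod_t\pi(w_t\mid w_{1:t-1})$. Convert $\mathcal G$ to Chomsky normal form, which takes polynomial time and preserves unambiguity. Following [12], define a grammar $\mathcal G'$ with nonterminals $(\sigma,A,\sigma')$, where $\sigma,\sigma'$ are states.

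- A rule $A\to A_1A_2$ gives all rules $(\sigma,A,\sigma'')\to(\sigma,A_1,\sigma')(\sigma',A_2,\sigma'')$.
- A rule $A\to a$ and a transition $\sigma\xrightarrow{a}\sigma'$ give the rules $(\sigma,A,\sigma')\to(a,i)$ for $1\le i\le\pi(a\mid\sigma)$.
- The start symbol derives $(\sigma_0,S,\sigma)$, where $S$ is the start symbol of $\mathcal G$, $\sigma_0$ is the initial state, and $\sigma$ is any state at length $n$.

The sentences of $\mathcal G'$ are annotated versions of the strings $w\in\mathcal L_n$, and each $w$ has exactly $\pi(w)$ of them. If $\mathcal G$ is unambiguous, so is $\mathcal G'$.

> **Algorithm 1 (MAS).**
> 1. Build the automaton with $\varepsilon=n^{-2}$, and build $\mathcal G'$.
> 2. Draw a uniform sentence of $\mathcal G'$ and erase its annotations to get $w$.
> 3. Return $w$ with probability $e^{-1/n}Z^nP(w)/\pi(w)$. Otherwise go to step 2.

**Theorem 1.** *For every transformer, the following hold in expected time.*

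*(a) For unambiguous $\mathcal G$, one can sample exactly from $Q$ in time $\mathrm{poly}(|\mathcal G|)\exp(O(\log^{d+1}n))$.*

*(b) For any $\mathcal G$, one can sample within total variation distance $\delta$ of $Q$ in time $\mathrm{poly}(|\mathcal G|,1/\delta)\exp(O(\log^{d+1}n))$.*

*(c) For unambiguous $\mathcal G$ and fixed $\varepsilon>0$, one can sample in polynomial time from a distribution $\tilde Q$ with $KL(\tilde Q\|Q)\le\varepsilon n$.*

*Proof.* For unambiguous $\mathcal G'$, step 2 takes time polynomial in $|\mathcal G'|$ and $n$: count the derivations of each nonterminal bottom-up, then choose rules top-down in proportion to the counts. This gives $w$ probability proportional to $\pi(w)$. By Lemma 1 the acceptance probability lies in $[e^{-2/n},1]$, so an accepted string has law $Q$ and the expected number of rounds is at most $e^{2/n}$. The coin in step 3 is tossed by comparing its bias with a uniform real number, refining both until they differ. The required precision has a geometric tail. This proves (a).

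For an arbitrary grammar, a sentence of length $n$ can be drawn within distance $\delta$ of uniform in time polynomial in the grammar size, $n$ and $1/\delta$ ([13]; see also [14, Theorem 3.10]). Use this in step 2. Acceptance probabilities are at least $1/e$, so the final error is $O(\delta)$, which proves (b).

For (c), assume $\varepsilon\le1$, use accuracy $\varepsilon/2$ in Lemma 1, and omit step 3. Then $|\log(\tilde Q(w)/Q(w))|\le\varepsilon n$ on $\mathcal L_n$. ∎

**Smoothness at All Lengths.** To dispense with the weights, and again for the lower bound, we need the model to be analytic on a domain that does not shrink with the length.

Let $K_\rho\subset\mathbb C^p$ be the open $\rho$-neighborhood of $K$. Fix two tokens $\mathtt0,\mathtt1$, a string $\bar w$ of length $2T$, and a set $I\subseteq\{T+1,\dots,2T\}$ of *sites*, no two of them adjacent. For $x\in\{0,1\}^I$, let $w[x]$ be $\bar w$ with the token $x_s$ written at each site $s$.

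**Lemma 2.** *There are constants $\rho,C>0$ such that:*

*(i) Each function $\theta\mapsto\log P_\theta(a\mid u)$ extends holomorphically to $K_\rho$, with modulus at most $C$.*

*(ii) There is a holomorphic function $E(\theta,x)$, defined for $\theta\in K_\rho$ and complex $x$ at $\ell_1$-distance less than $\rho T$ from $[0,1]^I$, with $|E|\le CT$. It is real on real arguments, and $E(\theta,x)=\log P_\theta(w[x])$ for $\theta\in K$ and $x\in\{0,1\}^I$.*

*Proof.* Place two copies at each site $s$: token $\mathtt1$ with weight $\mu_s(\mathtt1)=x_s$, and token $\mathtt0$ with weight $\mu_s(\mathtt0)=1-x_s$. Every other position has one copy, of weight $1$. Compute a hidden vector for every copy. In both sums of (1), a copy at position $t$ counts itself with weight $1$ and each copy $(s,a)$ with $s<t$ with weight $\mu_s(a)$. Let $P_t(\cdot\mid a)$ be the prediction of copy $(t,a)$, and set
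$$E=\sum_{t=1}^{2T}\sum_{a,a'}\mu_{t-1}(a)\,\mu_t(a')\log P_{t-1}(a'\mid a).\tag{2}$$
For Boolean $x$ this is $\log P_\theta(w[x])$.

At a real point $(\theta^0,x^0)\in K\times[0,1]^I$, all vectors lie in fixed real cubes, and the denominators are at least $c(t+1)$. Normalization, $F$ and log-softmax extend to bounded, Lipschitz, holomorphic maps on fixed complex neighborhoods of these cubes.

Now let $\|\theta-\theta^0\|<\rho$ and $\|x-x^0\|_1<\rho T$. Suppose that the inputs to a layer have moved by $O(\rho)$. The attention sums at position $t$ then move by
$$O(\rho)(t+1)+O\Big(\sum_{s<t}|x_s-x^0_s|\Big)=O(\rho)(t+1),$$
because the last sum is empty unless $t>T$. For small $\rho$ the denominators keep modulus at least $c(t+1)/2$, and the outputs move by $O(\rho)$. By induction on layers, one constant $\rho$ makes every $\log P_t(a'\mid a)$ holomorphic and bounded.

Taking $I=\emptyset$ gives (i). Since no two sites are adjacent, the coefficients in (2) have total modulus at most $2T+4\rho T$, which gives (ii). ∎

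**Decoding without the Weights.** Suppose now that the decoder knows the architecture and $B$, but can only ask the model for next-token distributions.

**Theorem 2.** *For each $n$ there is a list of $O(\log^{p+1}n)$ prefixes, independent of $\theta$ and $\mathcal G$ and computable in time $\exp(O(\log^{d+1}n))$, with the following property. After querying the model on these prefixes, one can achieve Theorem 1(a) and (b) while asking the model to score only $1+O(1/n)$ strings per sample on average.*

*Proof.* We may assume that $n$ is large. Put $\varepsilon=n^{-2}/2$ and $\eta=\varepsilon^2$. For $z=(u,a)$ with $|u|\le n$, write $f_z(\theta)=\log P_\theta(a\mid u)$. By Lemma 2(i), these functions are uniformly Lipschitz on $K$, and their tensor Chebyshev coefficients decay geometrically, uniformly in $z$. Truncating the expansions gives
$$|f_z(\theta)-\phi_z\cdot\psi(\theta)|\le\eta,$$
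where $\phi_z,\psi(\theta)\in\mathbb R^J$ have bounded coordinates and $J=O(\log^pn)$.

Choose a grid $\Theta\subset K$ of size $n^{O(1)}$ such that rounding $\theta$ to the grid changes every $f_z$ by at most $\eta$. For each grid point build an automaton of accuracy $\eta/2$. Its states determine rational numbers $\hat f_z(\theta)$ within $\eta$ of $f_z(\theta)$.

Start with an empty list. Look for $\theta,\theta'\in\Theta$ whose values $\hat f$ agree within $6\eta$ on the list but differ by more than $\varepsilon$ at some $z$. If they exist, append $z$ and repeat. Each search is a reachability computation in $n^{O(1)}$ products of two automata.

We bound the number of rounds by the determinant argument used for eluder dimension [15]. In round $j$, write $\phi_j=\phi_z$ and $\Delta_j=\psi(\theta)-\psi(\theta')$. Then $|\phi_i\cdot\Delta_j|\le10\eta$ for $i<j$, and $|\phi_j\cdot\Delta_j|\ge\varepsilon/2$. Let $V_j=\eta^2\mathrm{Id}+\sum_{i<j}\phi_i\phi_i^\top$. For $j\le n$,
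$$\Delta_j^\top V_j\Delta_j\le C(J+j)\eta^2\le\varepsilon^2/4 .$$
Cauchy–Schwarz gives $\phi_j^\top V_j^{-1}\phi_j\ge1$, so $\det V_{j+1}\ge2\det V_j$. On the other hand, $\det V_1=\eta^{2J}$, and a bound on the trace gives $\det V_{j+1}\le(Cj)^J$. Hence the process stops after $O(J\log n)$ rounds.

Query the true model on the list, reading the log-probabilities to accuracy $\eta$. Pick any $\hat\theta\in\Theta$ whose values $\hat f$ match them within $3\eta$. The rounding of the true $\theta$ is one such point. It agrees with $\hat\theta$ within $6\eta$ on the list, and therefore within $\varepsilon$ everywhere. So the automaton of $\hat\theta$ has accuracy $\varepsilon+O(\eta)\le n^{-2}$ for the true model. With this automaton, MAS uses the model only in step 3. ∎

## 4 Almost Every Transformer Is Hard

Throughout this section the architecture satisfies
$$L\ge2,\qquad m\ge d+2,\qquad |\Sigma|\ge2d+2 .$$
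"Almost every" refers to Lebesgue measure on $\mathbb R^p$.

**Overview of the Proof.** We edit a small fraction of the tokens of a fixed string. The log-likelihood is then close to a quadratic function of the edits. We need its Hessian to couple any two blocks of the string in many directions. For one convenient choice of weights, these couplings form a Vandermonde matrix. Their determinant is analytic in the weights, so it is not too small for almost all other weights. Linear algebra then turns the couplings into independent wires that test equality, and a grammar connects the wires into a 3SAT instance.

**Transferring a Bound between Weights.** The following is a Cartan–Remez type estimate; see [17] for sharper forms. We include a proof of the version we use.

**Lemma 3.** *Let $f$ be holomorphic on $K_\rho$ with $|f|\le1$. Suppose that $|f(\theta^*)|\ge e^{-\Lambda}$ for some $\theta^*\in K$ and $\Lambda\ge1$. Then for all $s>0$,*
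$$\mathrm{vol}\{\theta\in K:|f(\theta)|<e^{-C\Lambda s}\}\le Ce^{-s}.$$

*Proof.* For $\theta\in K$, the function $\varphi(z)=f(\theta^*+z(\theta-\theta^*))$ is holomorphic on a fixed open rectangle containing $[0,1]$. Map this rectangle conformally to the unit disc, sending $0$ to $0$. The image of $[0,1]$ lies in a disc of radius $r_0<1$. Fix $r_1\in(r_0,1)$.

By Jensen's formula, the transported function has $J=O(\Lambda)$ zeros in the closed disc of radius $r_1$. Divide it by their Blaschke factors. The quotient has modulus at most $1$, has modulus at least $e^{-\Lambda}$ at the origin, and has no zeros in that disc. Harnack's inequality, applied to minus the logarithm of its modulus, bounds the quotient below by $e^{-O(\Lambda)}$ on the disc of radius $r_0$.

Each Blaschke factor has modulus at least half the distance to its zero, and the inverse conformal map is Lipschitz on the disc of radius $r_1$. So, writing $z_i$ for the corresponding zeros of $\varphi$,
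$$|\varphi(z)|\ge e^{-O(\Lambda)}\prod_{i\le J}|z-z_i|\qquad(0\le z\le1).$$
Choose a constant $C_1\ge1$ with $J\le C_1\Lambda$. The weighted AM–GM inequality gives
$$|\varphi(z)|^{-1/(2C_1\Lambda)}\le C\Big(1+\frac1{C_1\Lambda}\sum_i|z-z_i|^{-1/2}\Big).$$
The right side has bounded integral over $[0,1]$. Integrating in polar coordinates around $\theta^*$ gives $\int_K|f|^{-1/(2C_1\Lambda)}\le C$. Markov's inequality finishes the proof. ∎

**The Base String.** Fix $\kappa\in\{1/10,1/11,\dots\}$. Let $T$ be a large power of two, and set
$$n=2T,\qquad D=\Big\lfloor\frac{\log T}{(\log\log T)^3}\Big\rfloor,\qquad M=D^d,\qquad \ell=\lfloor T^{1-\kappa}\rfloor,\qquad \gamma=M^{-4}.$$

Besides $\mathtt0$ and $\mathtt1$, choose $2d$ *steering tokens*. Associate with them the vectors $\pm\nu(1)e_i$, $1\le i\le d$, and associate the zero vector with every other symbol. Let $z_t\in\mathbb R^d\subset\mathbb R^m$ be the average of these vectors over positions $0,\dots,t$ of $\bar w$.

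After position $T$, lay out $M^2$ consecutive *slots* of length $\lfloor T/M^2\rfloor$. Group them into $M$ consecutive *blocks* of $M$ slots, and index the slots of each block by $\alpha\in\{0,\dots,D-1\}^d$. In a slot with index $\alpha$, do the following.

1. Take a central window of length $\lfloor T^{1-\kappa/2}\rfloor$. Partition the cube $[-1,1]^{d\times d}$ into at most $T^{\kappa/4}$ cells of diameter $O(T^{-\kappa'})$, where $\kappa'=\kappa/(4d^2)$. By pigeonhole, some $\ell$ even positions $t$ in the window have $R^t$ in the same cell. These are the sites of the slot. Let $t_0$ be one of them.
2. Let $z^*$ solve $\mathrm{Norm}(z^*)=\gamma R^{-t_0}\alpha$. Since Norm is invertible near zero, $z^*$ exists and has norm $O(\gamma D)$. In the first third of the slot, write steering tokens whose vectors sum to $t_0z^*+O(1)$. In the last third, write their opposites. There is room, because $\gamma DT=o(T/M^2)$.

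All other tokens of $\bar w$ are $\mathtt0$. Near the window, $z_t=z^*+O(T^{-\kappa/2})$. So every site $s$ in a slot with index $\alpha$ satisfies
$$R^s\mathrm{Norm}(z_s)=\gamma\alpha+O(T^{-\kappa'}),\qquad R^s\mathrm{Norm}(z_{s-1})=\gamma\alpha+O(T^{-\kappa'}).\tag{3}$$

The set $I$ of sites has size $M^2\ell=T^{1-\kappa+o(1)}$. Let $g$ and $H$ be the gradient and Hessian of $E$ with respect to $x$ at $x^\circ=(\frac12,\dots,\frac12)$. By Lemma 2 and Cauchy's estimates, they are holomorphic in $\theta\in K_\rho$, and
$$|g_s|\le C,\qquad |H_{st}|\le C/T.\tag{4}$$
For $x^\circ+u\in[0,1]^I$, Cauchy's estimates on the disc of radius $\rho T$ in direction $u/\|u\|_1$ bound the second-order Taylor remainder by $O(\|u\|_1^3/T^2)$. Thus
$$E(x^\circ+u)=E(x^\circ)+\Phi(u)+O(T^{1-3\kappa+o(1)}),\qquad \Phi(u)=g\cdot u+\tfrac12u^\top Hu .\tag{5}$$

Let $\bar g_j$ be the average of $g_s$ over the sites in the first slot of block $j$. For blocks $i<j$, let $A_{ij}$ be the $M\times M$ matrix whose $(\alpha,\beta)$ entry is the average of $TH_{st}$ over sites $s$ in slot $\alpha$ of block $i$ and sites $t$ in slot $\beta$ of block $j$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

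**Lemma 4.** *For almost every $\theta$, as $T\to\infty$ through powers of two,*
$$\min_j|\bar g_j|\ge T^{-o(1)}\qquad\text{and}\qquad\min_{i<j}\sigma_{\lceil M/2\rceil}(A_{ij})\ge T^{-o(1)}.$$

*Proof.* We first define weights $\theta_\lambda\in[-1,1]^p$ for small real $\lambda$. All weights not listed are zero. Let $\Pi$ be the projection onto the first $d$ coordinates.

- The steering tokens have embeddings $\pm e_i$, and token $\mathtt1$ has embedding $\lambda e_{d+1}$.
- One head of layer 1 has $W_V=\Pi$ and $W_O=\Pi^\top$. It attends uniformly and adds $z_t$ to the hidden vector, whatever $x$ and $\lambda$ are.
- One head of layer 2 has $W_K=\Pi$ and $W_Q=R\Pi$. Its value reads coordinate $d+1$, and its output is written to coordinate $d+2$.
- The logit of token $\mathtt1$ reads coordinate $d+2$.

At $\lambda=0$ all logits vanish, so $A_{ij}(\theta_0)=0$. The values in layer 2 also vanish. The two copies at each site coincide, so the queries $q_t$, keys $k_t$ and denominators $Z_t$ of layer 2 do not depend on $x$. Differentiating (2) therefore gives
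$$\partial_\lambda E\big|_{\lambda=0}=\sum_t\Big(\mu_t(\mathtt1)-\frac1{|\Sigma|}\Big)\xi_{t-1}(x).$$
Here $\mu_t(\mathtt1)=0$ off the sites, and $\xi_{t-1}$ is the derivative of the logit of $\mathtt1$, averaged over the copies at position $t-1$. It is linear in the variables $x_s$ with $s\le t-1$.

For sites $s<t$, the derivative of $H_{st}$ is thus the coefficient of $x_s$ in $\xi_{t-1}$:
$$\partial_\lambda H_{st}\big|_{\lambda=0}=\nu(\|z_s\|^2)\,\nu(\|z_{t-1}\|^2)\,\frac{e^{q_{t-1}\cdot k_s}}{Z_{t-1}}.$$
The first factor comes from the value at $s$, and the second from the final normalization. We have $k_s=R^s\mathrm{Norm}(z_s)$, $q_{t-1}=R^t\mathrm{Norm}(z_{t-1})$ and $Z_{t-1}=\Theta(T)$. By (3), the matrix $A'=\partial_\lambda A_{ij}|_{\lambda=0}$ has entries
$$A'_{\alpha\beta}=a_\alpha a'_\beta\,e^{\gamma^2\alpha\cdot\beta}+O(T^{-\kappa'}),\qquad c\le a_\alpha,a'_\beta\le C .$$

The matrix $(e^{\gamma^2\alpha\cdot\beta})$ is $V^{\otimes d}$, where $V$ is the Vandermonde matrix on the nodes $e^{\gamma^2k}$, $0\le k<D$. These nodes lie in $[1,2]$ and are $\gamma^2$-separated. The entries of $V^{-1}$ are coefficients of Lagrange polynomials, so their absolute values are at most $(3/\gamma^2)^D$. Hence $\sigma_M(V^{\otimes d})\ge e^{-O(D\log D)}$.

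Since $D\log D=o(\log T)$, the error term is negligible, and $\sigma_M(A')\ge\tau$ for some $\tau=e^{-O(D\log D)}\le1$. By (4) and Cauchy's estimates in $\lambda$, we have $A_{ij}(\theta_\lambda)=\lambda A'+O(\lambda^2)$ entrywise. Taking $\lambda=c\tau/M$ gives
$$\sigma_M(A_{ij}(\theta_\lambda))\ge\lambda\tau/2\ge e^{-O(D\log D)} .$$

Now normalize $\hat A_{ij}=A_{ij}/(CM)$, so that its operator norm is at most $1$ on $K_\rho$. Apply Lemma 3 to $\det\hat A_{ij}$, with $\Lambda=O(MD\log D)$ and $s=(2d+2)\log\log T$. There are at most $M^2\le(\log T)^{2d}$ pairs $i<j$. So outside a subset of $K$ of volume $O(\log^{-2}T)$, every pair satisfies
$$\sigma_{\lceil M/2\rceil}(\hat A_{ij})^{M/2}\ge|\det\hat A_{ij}|\ge\exp\big(-O(M\log T/\log\log T)\big).$$
This is the required bound on singular values.

For $\bar g_j$ we use different weights. Let all embeddings equal $e_1$, let all layers be zero, and let only token $\mathtt1$ have a nonzero logit, which reads coordinate $1$. Then $g_s=\nu(1)$ at every site. Apply Lemma 3 to $\bar g_j/C$, with $\Lambda=O(1)$ and the same $s$. It gives $\min_j|\bar g_j|\ge(\log T)^{-O(1)}$ outside a set of volume $O(\log^{-2}T)$.

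These volumes are summable over powers of two. The Borel–Cantelli lemma, followed by a countable union over integers $B$ and over $\kappa$, completes the proof. ∎

**Equality Networks.** A *network* is a loopless multigraph on the blocks $1,\dots,M$ with $W\le M/10$ edges, called *wires*. Each wire $e$ has two *ports* $e^+,e^-$, one at each endpoint. Set
$$b=\lfloor(\kappa/10)\log_2T\rfloor,\qquad \Gamma=T^{1-5\kappa/2}.$$
A *labeling* $y$ gives each port $\omega$ an integer $y_\omega\in[0,2^b)$. We write $y^j$ for its restriction to the ports of block $j$. A labeling is *consistent* if the two ports of every wire agree. Note that $Mb=(\log n)^{d+1-o(1)}$.

**Theorem 3.** *For almost every $\theta$, every $\kappa$ as above, and all large powers of two $T$, the following holds. For every network there are a number $E_0$ and strings $u_j(y^j)$, whose lengths depend only on $j$ and sum to $n$, such that every labeling satisfies*
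$$\Big|\log P\big(u_1(y^1)\cdots u_M(y^M)\big)-E_0+\Gamma\sum_e(y_{e^+}-y_{e^-})^2\Big|\le\frac\Gamma{10}.$$

*Proof.* Fix $\theta$ as in Lemma 4.

*Step 1: independent wires.* Identify $a\in\mathbb R^M$ with the vector on the sites of a block that equals $a_\alpha$ throughout slot $\alpha$. Between blocks $i<j$, the form $H$ then becomes $(\ell^2/T)A_{ij}$.

We choose such a vector $f_\omega$ for each port $\omega$, supported on the block of $\omega$, one wire at a time. We require that $g\cdot f_\omega=0$ and that $f_\omega^\top Hf_{\omega'}=0$ for every port $\omega'$ of an earlier wire. This confines each of the two new vectors to a subspace of codimension at most $2W$.

Projecting $A_{ij}$ onto these two subspaces changes it by a matrix of rank at most $4W$. The projected matrix therefore has norm at least $\sigma_{4W+1}(A_{ij})\ge T^{-o(1)}$. So we can choose vectors with entries in $[-1,1]$ and $f_{e^+}^\top Hf_{e^-}\ge T^{1-2\kappa-o(1)}$. Scaling both by the same factor gives
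$$f_{e^+}^\top Hf_{e^-}=2\Gamma,\qquad\|f_\omega\|_\infty\le T^{-\kappa/4+o(1)},\qquad\|f_\omega\|_1\le T^{1-5\kappa/4+o(1)}.$$

*Step 2: completing the squares.* Let $r_\omega$ be constant on the sites of the first slot in the block of $\omega$, and zero elsewhere, with
$$g\cdot r_\omega=-\Gamma-\tfrac12f_\omega^\top Hf_\omega .$$
By (4) and the bound on $\bar g_j$, we have $\|r_\omega\|_1\le T^{1-5\kappa/2+o(1)}$ and $\|r_\omega\|_\infty\le T^{-3\kappa/2+o(1)}$.

For a labeling $y$, put $f=\sum_\omega y_\omega f_\omega$ and $r=\sum_\omega y_\omega^2r_\omega$. There are $T^{o(1)}$ ports, and $y_\omega\le T^{\kappa/10}$. Hence $\|f\|_1\le T^{1-\kappa}$ and $\|r\|_1\le T^{1-2\kappa}$, and both vectors have entries $o(1)$. In particular $x(y)=x^\circ+f+r$ lies in $[0,1]^I$. By (4), the quadratic terms involving $r$ are $O(T^{1-3\kappa})$. Therefore
$$\begin{aligned}\Phi(f+r)&=\sum_\omega y_\omega^2\big(g\cdot r_\omega+\tfrac12f_\omega^\top Hf_\omega\big)+2\Gamma\sum_ey_{e^+}y_{e^-}+O(T^{1-3\kappa})\\&=-\Gamma\sum_e(y_{e^+}-y_{e^-})^2+o(\Gamma).\end{aligned}\tag{6}$$

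*Step 3: rounding to tokens.* The restriction of $x(y)$ to block $j$ depends only on $y^j$. For each $j$ and each value of $y^j$, round its coordinates independently to bits with the same means. For each labeling $y$, this produces a Boolean vector $X(y)$ with independent coordinates and mean $x(y)$.

Only the diagonal of $H$ affects the change in expectation, so $\mathbb E\,\Phi(X(y)-x^\circ)=\Phi(f+r)+O(1)$. By (4), flipping one bit changes $\Phi$ by $O(1)$. McDiarmid's inequality bounds the probability of a deviation larger than $T^{0.6}$ by $2\exp(-cT^{0.2})$. There are only $2^{2Wb}=\exp(\mathrm{polylog}\,T)$ labelings, so some rounding has deviation at most $T^{0.6}=o(\Gamma)$ for all of them.

Let $u_j(y^j)$ be block $j$ of $w[X(y)]$. Attach the fixed text before the first block to $u_1$, and the fixed text after the last block to $u_M$. Equations (5) and (6) give the claim with $E_0=E(x^\circ)$. ∎

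**Lower Bounds.** *Non-uniform ETH* states that, for some $c>0$, 3SAT on $N$ variables has no circuits of size $O(2^{cN})$. By the sparsification lemma [18] and the usual copying of variables, it excludes circuits of size $2^{o(N)}$ even when each variable occurs at most three times and clauses have at most three literals.

**Theorem 4.** *Assume non-uniform ETH. For almost every $\theta$ and every $\zeta\in(0,1)$, no family of randomized circuits of size $\exp(O(\log^{d+1-\zeta}n))$ does the following for all large $n$: given an unambiguous right-linear grammar of size at most $n^2$ with $\mathcal L_n\ne\emptyset$, output a string whose law $\tilde Q$ satisfies $KL(\tilde Q\|Q)\le n^{1-\zeta}$. The same holds for total variation distance at most $1/2$.*

*Proof.* Suppose that such circuits exist, and choose $\kappa$ with $5\kappa/2<\zeta$. For formulas on $N$ variables, each occurring at most three times, take
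$$\log_2T=\lceil N^{1/(d+1-\zeta/2)}\rceil .$$
Then $N\log N=o(Mb)$, while $n$ and the size of the sampler are both $2^{o(N)}$.

Divide the variables into $r$ *source* groups and the clauses into $r$ *sink* groups, each with at most $\lfloor b/3\rfloor$ members. Here $r=O(N/b)$ is a power of two that depends only on $N$, and groups may be empty. The occurrences of variables in clauses form a bipartite multigraph on the groups, of maximum degree at most $b$. By König's theorem, its edges split into $b$ matchings. Extend each matching to a permutation of $\{1,\dots,r\}$.

The Beneš network [19] connects $r$ sources to $r$ sinks through $O(r\log r)$ switches. Each switch has two inputs and two outputs, and is set either straight or crossed. Every permutation is realized by some setting, which can be found in polynomial time. Since $r\log r=o(M)$, adding isolated vertices makes this a network in our sense. We use bit $i$ of every label to route permutation $i$. Call a local labeling $y^j$ *allowed* in the following cases.

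- At a source, it lists the values of the occurrences under some assignment to the variables of the group. Unused bits are zero.
- At a switch, bit $i$ passes from the inputs to the outputs according to the setting for permutation $i$, for every $i$.
- At a sink, the incoming bits satisfy every clause of the group.

Every vertex has an allowed local labeling. A consistent labeling that is allowed everywhere exists exactly when the formula is satisfiable.

Take the strings of Theorem 3. Form the grammar with start symbol $S_1$ and rules
$$S_j\to u_j(y^j)\,S_{j+1}\qquad(y^j\text{ allowed}),$$
where $S_{M+1}$ derives the empty string. It is right-linear. After duplicate rules are removed it is unambiguous, because the strings for each $j$ have equal length. Each vertex has at most four ports, so the size is $O(2^{4b}n)\le n^2$.

Call a string *good* if it comes from an allowed consistent labeling. By Theorem 3, a consistent labeling and an inconsistent one never give the same string. So goodness can be checked by looking up any allowed label for each piece of the string and testing consistency.

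Suppose that the formula is satisfiable. Some good sentence has log-probability at least $E_0-\Gamma/10$. Each sentence that is not good has log-probability at most $E_0-9\Gamma/10$, and there are only $\exp(\mathrm{polylog}\,T)$ sentences. Hence $Q(\text{not good})\le e^{-\Gamma/2}$. For any event $\mathcal E$, data processing gives $\tilde Q(\mathcal E)\log(1/Q(\mathcal E))\le KL(\tilde Q\|Q)+\log2$. Therefore
$$\tilde Q(\text{not good})\le\frac{2(n^{1-\zeta}+\log2)}\Gamma=o(1).$$
Under the total variation guarantee, this probability is at most $1/2+o(1)$. In both cases the sampler finds a good string with probability at least $1/3$. If the formula is unsatisfiable, no good string exists.

The network depends only on $N$, so the strings $u_j(y^j)$ depend only on $N$ and $\theta$ and can be built into the circuit. Constructing the grammar and checking the output take size $\mathrm{poly}(n,N)$. Repeat the test $\mathrm{poly}(N)$ times, and fix random bits that work for all formulas on $N$ variables. This gives deterministic circuits of size $2^{o(N)}$, a contradiction. ∎

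For methods that replace the transformer by an automaton, no hypothesis is needed.

**Theorem 5.** *For almost every $\theta$ and every $\zeta\in(0,1)$, the following holds as $n\to\infty$ through powers of two. A real-weighted automaton, such as a hidden Markov model, that gives every $w\in\Sigma^n$ a weight within a factor $\exp(n^{1-\zeta})$ of $P(w)$ has at least $\exp((\log n)^{d+1-o(1)})$ states.*

*Proof.* Choose $\kappa$ with $5\kappa/2<\zeta$. Apply Theorem 3 to $W=\lfloor M/10\rfloor$ parallel wires between blocks $1$ and $2$. Arrange the automaton's weights on the resulting strings in a matrix with rows $y^1$ and columns $y^2$. This matrix has order $2^{Wb}$. Its diagonal entries are at least $e^{E_0-\Gamma/5}$, and its other entries lie in $[0,e^{E_0-4\Gamma/5}]$. Since $Wb=o(\Gamma)$, it is strictly diagonally dominant and has full rank. It also factors through the state vector reached after $u_1(y^1)$. So the automaton has at least $2^{Wb}$ states. ∎

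**Discussion and Limitations.** The circuits in Theorem 4 may depend on the model in any way. The theorem therefore covers unlimited preprocessing, such as training an auxiliary network of polynomial size to predict future grammaticality from the grammar and the prefix.

Some exceptional weights are unavoidable, since the uniform model is easy to condition. Our result does not certify a particular floating-point checkpoint. It does apply, with probability one, after adding arbitrarily small Gaussian noise to any checkpoint.

The results are asymptotic in $n$ for a fixed model. With $d=128$, the bound for MAS is of no practical use at current context lengths. The hard grammars depend on the model and grow with $n$, so the complexity for one fixed grammar remains open. For ambiguous grammars we obtain arbitrarily small error, but not exact samples.

## 5 Related Work

**Constraint-Aligned Decoding.** After ASAp [1], adaptive rejection sampling [2] achieved exactness with a prefix trie. Markov chain [3] and sequential Monte Carlo [4] methods converge to the same target. Backtracking and particle methods have polynomial guarantees when they are given a sufficiently accurate value function [5, 6]. Ctrl-G [20] estimates future validity with a distilled hidden Markov model. Lemma 1 and Theorem 5 determine how large such a surrogate must be if it is to be accurate on all strings. We know of no earlier subexponential guarantee for GAD that covers every fixed transformer and every grammar.

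**Hardness of Conditioning.** Lin et al. [7] show that efficiently scored distributions can have intractable prefix conditionals. Pachet and Roy [8] prove hardness of decoding and of constrained normalization when the model is part of the input. Nie et al. [9] note that computing future validity exactly is #P-hard for general grammars, even under a unigram model. That does not exclude approximate sampling. None of these results gives a sampling lower bound for a typical fixed transformer. The last step of our reduction, packing bits into labels and routing them through a sparse graph, follows Marx [21]. Curticapean et al. [22] use Beneš networks for the same purpose.

**Approximating Attention.** The expansion behind Lemma 1 is standard [10, 11]. Space bounds for streaming attention [23, 24] treat an attention operation whose keys and values are chosen by an adversary. Theorem 5 instead concerns token strings passed through a whole network with generic weights. Hahn [25] showed that a single token has $O(1/n)$ influence under soft attention. Lemma 2 gives a complex-analytic form of this observation that also controls higher derivatives and the dependence on the weights.

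## 6 Conclusion

For a fixed softmax transformer, grammar-aligned decoding takes quasi-polynomial time and, after a short calibration, about one pass of the model per sample. Under non-uniform ETH, the exponent $d+1$ is optimal for almost all weights, even for very coarse alignment. A polynomial-time aligned decoder for such a model must therefore restrict the grammars it accepts, and finding the useful restrictions is a natural next problem.
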